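# Properly Learning Mixtures of $k$ Axis-Aligned Gaussians in $n^{O(\log k)}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, O'Donnell and Servedio showed that a mixture of $k$ axis-aligned Gaussians in $\mathbb R^n$ can be properly learned to KL divergence $\epsilon$, without separation, in time $(nL/\epsilon)^{O(k^3)}$. Here $L$ measures the range of the means and variances. We reduce the time to $f(k)\,n^{O(\log k)}\,\mathrm{poly}(1/\epsilon,\log L)$, where the polynomial has absolute constant degree. In total variation distance there is no dependence on $L$. The hypothesis is still a mixture of at most $k$ axis-aligned Gaussians, and nothing is assumed about separation or weights. We also prove that every statistical query algorithm needs an exponent $\Omega(\log k)$.

The algorithm rests on a stability theorem: a signed combination of $k$ Gaussians in a bounded number of dimensions is controlled, up to a constant factor, by moments that each involve only $O(\log k)$ coordinates.

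## 1 Introduction

In the distribution learning model of Kearns et al. [KMR+94], an algorithm receives independent draws from an unknown member of a class and must output a nearby distribution. It is *proper* if its output also belongs to the class. The model suits mixtures whose components overlap, because the learner is not asked to recover the components.

Feldman, O'Donnell and Servedio [FOS06] brought this model to Gaussian mixtures. Suppose that all coordinate means lie in $[-\mu_{\max},\mu_{\max}]$ and all variances lie in $[\sigma_{\min}^2,\sigma_{\max}^2]$, where $\mu_{\max},\sigma_{\max}\ge1\ge\sigma_{\min}$. Put $L=\mu_{\max}\sigma_{\max}/\sigma_{\min}$. Their main theorem properly learns a mixture of $k$ axis-aligned Gaussians to KL divergence $\epsilon$ in time $(nL/\epsilon)^{O(k^3)}\log(1/\delta)$. This is polynomial for each fixed $k$. We ask how fast the degree of the polynomial has to grow with $k$.

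### 1.1 Results

**Theorem 1 (informal version).** *Fix $k$ and let $t=\lfloor\log_{3/2}(2k)\rfloor$. Every mixture of $k$ axis-aligned Gaussians in $\mathbb R^n$ can be properly learned to total variation distance $\epsilon$ from $\tilde O(n^2/\epsilon^4)$ samples in time*
$$\tilde O\big(n^t/\epsilon^2+n^4/\epsilon^4\big).$$
*Under the bounds above, it can be properly learned to KL divergence $\epsilon$ in time $n^{t+O(1)}\,\mathrm{poly}(1/\epsilon,\log L)$.*

The formal statements are Theorems 14 and 16. The exponent of $n$ falls from $O(k^3)$ to $O(\log k)$. The exponent of $1/\epsilon$ becomes an absolute constant, as does the degree of the sample bound.

Theorem 17 shows that statistical query algorithms need complexity $n^{(1-o(1))\log_2k}$, even if they are improper, $L=O(1)$, and $\epsilon=1/n$. In that model the right exponent is therefore $\Theta(\log k)$.

As in [FOS06], $k$ is regarded as fixed. The hidden factor depending on $k$ is computable but very large, and we claim no improvement when $k$ grows quickly with $n$.

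### 1.2 Comparison with other work on learning mixtures of Gaussians

For arbitrary covariances and fixed $k$, polynomial-time algorithms were given by Moitra and Valiant [MV10] and by Belkin and Sinha [BS10]. Bakshi et al. [BDJ+22] obtained a robust proper learner with running time $n^{O(k)}(1/\epsilon)^{g(k)}$ for a rapidly growing $g$. With arbitrary covariances, statistical query algorithms require $n^{\Omega(k)}$ [DKS17]. As far as we know, [FOS06] and [BDJ+22] give the best earlier polynomial bounds for the axis-aligned class. Its sample complexity, ignoring running time, is $\tilde\Theta(kn/\epsilon^2)$ [ABH+18].

Chen and Kalavasis [CK26] recently gave an improper learner with running time $n^{\mathrm{poly}(1/w_{\min})\log(1/\epsilon)}$, where $w_{\min}$ is the least weight. When all covariance eigenvalues are within a constant factor of each other, their exponent is $O(\log(1/\epsilon)+\log^2(1/w_{\min}))$. These bounds are preferable to ours for large $k$, but they are not polynomial in $n$ and $1/\epsilon$ for any fixed $k$.

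More is known when all components have identity covariance. Diakonikolas and Kane [DK20] achieved quasi-polynomial time. Do and Dao [DD26] give an improper learner that is polynomial in $n$, $k$ and $1/\epsilon$. He and Cheng [HC26] give a sample-optimal proper learner for fixed $k$ and bounded means. These results do not cover unknown variances that differ between components and coordinates. In one dimension, Li and Schmidt [LS17] learn properly in time $\tilde O(1/\epsilon^2)$ for fixed $k$, and we use their algorithm as a subroutine.

The work closest in spirit is that of Chen and Moitra [CM19]. They learn mixtures of $k$ subcubes of $\{0,1\}^n$ from moments of degree $O(\log k)$, and we borrow their strategy of enlarging a small set of coordinates whenever a moment test fails. They also prove an $n^{\Omega(\sqrt k)}$ statistical query lower bound for mixtures of general product distributions on the cube. So Gaussian product mixtures are much easier than Boolean ones, although [FOS06] handled them by the same method.

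### 1.3 Overview of the approach and the paper

As in [FOS06], correlations between distinct coordinates form part of a matrix of rank at most $k$. They reveal a $k$-dimensional subspace that nearly contains the parameter vectors, except on an unknown set of $O(k)$ coordinates. Trying all such sets would cost $n^{O(k)}$.

Section 3 shows that any effect of these coordinates on the density is visible in a moment involving only $t$ of them. The loss is a constant factor, which is what keeps $k$ out of the exponent of $1/\epsilon$. Section 4 constructs estimators for the required moments. Section 5 uses them to find the exceptional coordinates and fit a mixture, assuming that all components are near one known Gaussian.

Section 6 treats components near several known Gaussians. The clusters overlap, but the interference between them is proportional to the current error, so iteration removes it. Section 7 supplies the known Gaussians by recursively learning each half of the coordinates. Section 8 proves the lower bound. The more technical proofs are in the appendices.

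## 2 Preliminaries

**Conventions.** A *constant* depends only on $k$ and on the parameters declared fixed in the statement at hand. It never depends on $n$, the accuracy, or the target. The letters $c,C$ denote positive constants that may change from line to line. The notation $\tilde O$ hides a constant times a constant power of $\log(n/\epsilon\delta)$. We count unit-cost real operations, including square roots, exponentials, logarithms and Gaussian draws.

**Gaussians and combinations.** All Gaussians are axis-aligned with positive variances, and we identify distributions with densities. A *$K$-combination* is a real linear combination of at most $K$ Gaussians. A univariate Gaussian is *$R$-bounded* if $|\mu|\le R$ and $1/R\le\sigma^2\le R$.

Let $\phi$ be the standard Gaussian. For a signed density $\nu$ put
$$\|\nu\|_p=\Big(\int|\nu/\phi|^p\,\phi\Big)^{1/p}.$$
This is nondecreasing in $p$, and $\|\nu\|_1=\int|\nu|$. For a test function $h$, we write $\|h\|_{L^q}$ for its norm in $L^q(\phi)$. Gaussian hypercontractivity says that $\|h\|_{L^q}\le(q-1)^{\deg(h)/2}\|h\|_{L^2}$ for polynomials $h$ and $q\ge2$.

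Let $\psi(x_j)=(x_j,x_j^2-1)$, applied to vectors coordinatewise. We parametrize a Gaussian $G_\theta$ by $\theta=\mathbf E\,\psi(x)\in(\mathbb R^2)^n$, so that
$$\theta_j=(\mu_j,\ \mu_j^2+\sigma_j^2-1).$$
For $S\subseteq[n]$, the restriction of $\theta$ to $S$ is $\theta_S$. Write $M_\beta(\theta)=\int x^\beta G_\theta=\prod_jM_{\beta_j}(\theta_j)$. Each $M_b(\theta_j)$ is a polynomial of degree at most $b$. For $R\ge1$ let
$$\Theta_R=\{\theta:\ \|\theta\|\le R,\ \ \sigma_j^2\ge1/R\text{ for all }j\},$$
with the Euclidean norm. This set is convex, since $\sigma_j^2$ is concave in $\theta_j$. Every coordinate of a member is $2R$-bounded.

**A distance between Gaussians.** Let $d(G,G')=(\sum_jd_j^2)^{1/2}$, where $d_j$ is the hyperbolic metric on the half-plane:
$$\cosh d_j=1+\frac{(\mu_j-\mu_j')^2+(\sigma_j-\sigma_j')^2}{2\sigma_j\sigma_j'}.$$
The *frame* of a Gaussian $Z$ is obtained by shifting and scaling the coordinates so that $Z$ becomes $\phi$. A change of frame preserves $d$ and $\|\cdot\|_1$. The next two propositions are proved in Appendix A.

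**Proposition 2.** *(a) For each $r$ there is a constant $R$ such that $d(G_\theta,\phi)\le r$ implies $\theta\in\Theta_R$. (b) We have $\int\sqrt{GG'}\le(1+d(G,G')^2/2)^{-1/4}$.*

**Proposition 3.** *Fix $R\ge1$ and $s\ge0$. For $1\le p\le1+1/(4R)$ and $\theta\in\Theta_R$, the derivatives with respect to $\theta$ satisfy*
$$\|\nabla^sG_\theta[e_1,\dots,e_s]\|_p\le C\prod_l\|e_l\|.$$

**Two algorithms from the literature.**

- *Univariate learning* [LS17, Theorem 1]. Given samples from a density $P$ on $\mathbb R$, one can find, in time $\tilde O(1/\epsilon^2)$ and with probability $1-\delta$, a mixture $Q$ of $k$ Gaussians with $\|P-Q\|_1\le42\,\mathrm{OPT}+\epsilon$. Here OPT is the $L_1$ distance from $P$ to the class of such mixtures.
- *Polynomial inequalities* [Ren92]. Consider a constant number of polynomial inequalities of constant degree on a fixed box of constant dimension. In time $O(\log\log(3+1/\xi))$ one can decide feasibility and, if the system is feasible, find a point within distance $\xi$ of a solution. By projecting, we may take this point in the box.

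## 3 Controlling a combination by its sparse moments

We begin in one dimension. The constants in the following proposition stay bounded when components merge or coefficients cancel. Its proof is in Appendix B.

**Proposition 4.** *Fix $K,R$. There are constants $D=D(K,R)$, $C$ and $c$ such that every $K$-combination $\nu$ of $R$-bounded univariate Gaussians satisfies*
$$|\nu(x)|\le Ce^{-cx^2}\max_{0\le b\le D}\Big|\int u^b\nu(u)\,du\Big|\qquad(x\in\mathbb R).$$

Let $t_K=\lfloor\log_{3/2}K\rfloor$. A multi-index $\beta$ is *$(K,R)$-sparse* if it has at most $t_K$ nonzero entries, each at most $D(K,R)$.

The next proof adapts an idea from algebraic complexity. Forbes [For15] used Kayal's shifted partial derivatives [Kay12] to show that a nonzero short sum of powers of quadratics has a monomial of small support.

**Theorem 5.** *Fix $K,R,m$. Every $K$-combination $\nu$ of Gaussians on $\mathbb R^m$ with $R$-bounded coordinates satisfies*
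$$|\nu(x)|\le Ce^{-c\|x\|^2}\max_{\beta\ (K,R)\text{-sparse}}\Big|\int u^\beta\nu(u)\,du\Big|.$$

**Proof.** Fixing some coordinates and integrating others against monomials leaves a $K$-combination in the remaining coordinate. We may therefore apply Proposition 4 to one coordinate after another, and obtain
$$|\nu(x)|\le Ce^{-c\|x\|^2}\max_{\beta\in\{0,\dots,D\}^m}\Big|\int u^\beta\nu\Big|.\tag{1}$$
It remains to bound the maximum in (1) by a constant times the maximum over sparse $\beta$.

Suppose no constant works. Then there is a sequence $\nu_s$ for which the maximum in (1) equals $1$ and all sparse moments tend to $0$. By (1), each moment of $\nu_s$ is bounded in $s$. Pass to a subsequence along which every moment converges. The moment generating functions
$$\Phi_s(z)=\sum_{i\le K}c_i\prod_j\exp(\mu_{ij}z_j+\sigma_{ij}^2z_j^2/2),$$
whose parameters depend on $s$, then converge coefficientwise to a nonzero formal power series $\Phi$.

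Apply (1) to the marginals of $\nu_s$ on at most $t_K$ coordinates. It shows that all moments of these marginals tend to $0$. Hence every monomial of $\Phi$ involves more than $t_K$ variables. Let $z^\beta$ be the lexicographically least monomial of $\Phi$, and let $J$ be the support of $\beta$.

For $e\in\{-1,0,1\}^J$, let $O_e$ be the operator that, for each $j\in J$, differentiates in $z_j$, does nothing, or multiplies by $z_j$, according as $e_j=-1,0,1$. The least monomial of $O_e\Phi$ is $z^{\beta+e}$. These monomials are distinct, so the $3^{|J|}$ series $O_e\Phi$ are linearly independent. A finite nonzero minor of their coefficients witnesses this. Thus the series $O_e\Phi_s$ are also independent for large $s$.

On the other hand, each of the three operations multiplies $\exp(\mu z_j+\sigma^2z_j^2/2)$ by a polynomial of degree at most one in $z_j$. So for each $s$ the series $O_e\Phi_s$ lie in a space of dimension at most $K2^{|J|}$. It follows that $(3/2)^{|J|}\le K$, which contradicts $|J|>t_K$. ∎

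For integer $R$ and $C$, the comparison of the two maxima is a first-order statement over the reals. A valid $C$ can therefore be computed by Tarski's decision procedure. All other constants in the paper come from direct estimates.

We now allow arbitrarily many further coordinates, provided their parameters depend linearly on a vector of constant dimension.

**Theorem 6.** *Fix $K,R,R',g,m$. There are constants $p>1$ and $C$ with the following property. Let $\nu=\sum_{i\le K}c_iG_{\theta_i}$ with $\theta_i\in\Theta_{R'}$, and let $F\subseteq[n]$ have size at most $m$. Suppose that $\theta_{ij}$ is $R$-bounded for $j\in F$. Suppose also that $\theta_{i,F^c}=Uy_i$, where $U$ has at most $g$ columns, $\|U\|\le1$ and $\|y_i\|\le R'$. Then*
$$\|\nu\|_p\le C\max_{\alpha,\beta}\Big|\sum_ic_i\,y_i^\alpha M_\beta(\theta_i)\Big|,$$
*where $|\alpha|<K$ and $\beta$ ranges over the $(K,R)$-sparse indices supported in $F$.*

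**Proof.** We use Kergin interpolation [Ker80, MM80]. If $f$ is smooth near the convex hull of $y_1,\dots,y_K$, then the polynomial
$$y\mapsto\sum_{r=0}^{K-1}\int_{\Sigma_r}\nabla^rf(s_0y_1+\dots+s_ry_{r+1})[y-y_1,\dots,y-y_r]\,ds$$
agrees with $f$ at every $y_i$. Here $\Sigma_r$ is the standard simplex, with total measure $1/r!$.

Apply this to $f(y)=G_{Uy}(x_{F^c})$ for each value of $x_{F^c}$, and expand in monomials. This gives functions $\Gamma_\alpha$ such that
$$G_{Uy_i}=\sum_{|\alpha|<K}y_i^\alpha\,\Gamma_\alpha\qquad\text{for all }i.$$
Since $\Theta_{R'}$ is convex, Proposition 3 and Minkowski's inequality give $\|\Gamma_\alpha\|_p\le C$ for $p\le1+1/(4R')$. Now
$$\nu=\sum_\alpha\nu_\alpha\otimes\Gamma_\alpha,\qquad\text{where }\nu_\alpha=\sum_ic_iy_i^\alpha G_{\theta_{i,F}}.$$
Apply Theorem 5 to each $\nu_\alpha$. The envelope $e^{-c\|x\|^2}$ on $\mathbb R^F$ has bounded $\|\cdot\|_p$ norm when $p\le1+c$, and the norm is multiplicative on tensor products. ∎

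## 4 Measuring the moments

### 4.1 Test polynomials

To estimate $y^\alpha$, we multiply unbiased estimates of $y$ taken from disjoint sets of coordinates. The next proposition provides the sets. Its proof, in Appendix C, follows the uniform sampling argument of Cohen et al. [CLM+15].

**Proposition 7.** *Fix $g,N$. Given a subspace $V\subseteq(\mathbb R^2)^n$ of dimension at most $g$, one can find*

- *a set $S\subseteq[n]$ with $|S|\le4gN^2$,*
- *a partition of $[n]$ into possibly empty blocks $B_1,\dots,B_N$,*
- *a matrix $U$ with at most $g$ columns, which are orthonormal, and*
- *matrices $A_1,\dots,A_N$ of norm at most $2N\sqrt g$,*

*such that for every $v\in V$ the vector $y(v)=U^{\mathsf T}v_{S^c}$ satisfies*
$$v_{S^c}=Uy(v),\qquad A_lv_{B_l}=y(v)\quad(1\le l\le N).$$
*Each attempt takes time $O(n)$ and succeeds, recognizably, with probability at least $1/2$.*

Given $\alpha$ and $\beta$, choose distinct blocks $B_{l_1},\dots,B_{l_{|\alpha|}}$ that avoid the support of $\beta$. Choose indices $a_s$ with $\prod_sy_{a_s}=y^\alpha$. The corresponding *test polynomial* is
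$$h(x)=x^\beta\prod_{s=1}^{|\alpha|}\big(A_{l_s}\psi(x_{B_{l_s}})\big)_{a_s}.$$
Its factors are independent under every Gaussian. So if $\theta$ agrees with some $v\in V$ on the chosen blocks, then
$$\int hG_\theta=y(v)^\alpha M_\beta(\theta).\tag{2}$$
When $|\alpha|$ and $|\beta|$ are bounded, so are the degree of $h$ and $\|h\|_{L^2}$. By hypercontractivity, $\|h\|_{L^q}$ is then bounded for each fixed $q$.

### 4.2 Two consequences

First, a combination of Gaussians near $\phi$ cannot put much of its absolute mass on a set that is rare under $\phi$, however much cancellation occurs.

**Proposition 8.** *Fix $K,R$. There are constants $q,C$ such that every $K$-combination $\nu$ with parameters in $\Theta_R$ satisfies*
$$\int|f|\,|\nu|\le C\|f\|_{L^q}\|\nu\|_1\qquad\text{for all measurable }f.$$

**Proof.** Apply Proposition 7 to the span of the parameters, with $N=K+t_K$. Then apply Theorem 6 with $F=S$ and coordinate bound $2R$. By (2), some test polynomial $h$ satisfies $\|\nu\|_p\le C|\int h\nu|$.

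Let $q$ be conjugate to $p$. Split the integral according to whether $|h|\le T$. Since $|h|\mathbf 1_{|h|>T}\le h^2/T$, Hölder's inequality gives
$$\|\nu\|_p\le CT\|\nu\|_1+CT^{-1}\|h\|_{L^{2q}}^2\|\nu\|_p.$$
The norm $\|\nu\|_p$ is finite. Taking $T$ to be a large constant therefore gives $\|\nu\|_p\le C\|\nu\|_1$. One more application of Hölder's inequality finishes the proof. ∎

Second, an accurate hypothesis has a component near each sufficiently heavy component of the target. To show this we use a standard grouping by scales.

**Proposition 9.** *Fix $K$ and a function $\kappa:\mathbb N\to(0,1)$. From any list of at most $K$ Gaussians one can select centers $Z_a$ and an integer $r$, bounded by a constant, with the following properties. Each listed Gaussian is within distance $r$ of a center. Moreover, if $\Omega_a$ is the set on which $Z_a$ is the largest of the center densities, with ties broken by index, then $Z_a(\Omega_a^c)\le\kappa(r)$.*

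**Proof.** Choose integers $\Lambda(r)$ with $K(1+\Lambda(r)^2/2)^{-1/4}\le\kappa(r)$. Start with $r=1$ and every Gaussian a center. While two centers are within distance $\Lambda(r)$, delete one and replace $r$ by $r+\Lambda(r)$. There are fewer than $K$ steps. At the end, Proposition 2(b) gives $Z_a(\Omega_a^c)\le\sum_{b\ne a}\int\sqrt{Z_aZ_b}\le\kappa(r)$. ∎

**Proposition 10.** *There is a constant $r_0$ with the following property. Let $P=\sum_iw_iP_i$ and $Q$ be nonnegative $k$-combinations. If $w_i>0$ and $w_i\ge4\|P-Q\|_1$, then $Q$ has a component of weight at least $w_i/(2k)$ within distance $r_0$ of $P_i$.*

**Proof.** Apply Proposition 9 to the components of $P$ and $Q$ together, and assign each to a center within distance $r$. This splits $P-Q$ as $\sum_a\nu_a$. By Propositions 2(a) and 8, applied in the frame of $Z_a$, we can choose the function $\kappa$ so that $\int_{\Omega_a^c}|\nu_a|\le\|\nu_a\|_1/4$. Then
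$$\|P-Q\|_1\ge\sum_a\int_{\Omega_a}\Big(|\nu_a|-\sum_{b\ne a}|\nu_b|\Big)=\sum_a\Big(\|\nu_a\|_1-2\int_{\Omega_a^c}|\nu_a|\Big)\ge\frac12\sum_a\|\nu_a\|_1.$$
The cluster containing $P_i$ thus has $|\int\nu_a|\le w_i/2$. Since $P$ gives this cluster weight at least $w_i$, $Q$ gives it weight at least $w_i/2$. All its members are within distance $2r$ of $P_i$. ∎

## 5 Fitting a single cluster

From now on $t=t_{2k}$. We first obtain the subspace promised in the overview. Consider a matrix whose rows and columns are indexed by $[n]\times\{1,2\}$. Call an entry *visible* if its row and column belong to different coordinates of $[n]$. The following is proved in Appendix C.

**Proposition 11.** *Let $W=\sum_{i\le k}w_ia_ia_i^{\mathsf T}$ with $w_i\ge0$ and $a_i\in(\mathbb R^2)^n$. Given the visible entries of $W$ to within a known error $\xi$, one can compute in time $O(n^2)$ a subspace $V$ of dimension at most $k$ with the following property. There are a set $H\subseteq[n]$ with $|H|\le3k$ and vectors $v_i\in V$ such that*
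$$w_i\|(a_i-v_i)_{H^c}\|^2\le Cn\xi\qquad\text{for all }i.$$

The algorithm does not learn $H$. The next theorem finds as much of $H$ as matters.

**Theorem 12.** *Fix $R\ge2$. There are constants $R'\ge R$ and $C_1$ and an algorithm as follows. Given a subspace $V$ of dimension at most $k$, it produces $O(n^t)$ test polynomials of bounded degree and bounded $L^2$ norm.*

*Let $P=\sum_{i\le k'}w_iG_{\theta_i}$, where $k'\le k$, $w_i\in[0,1]$ and $\theta_i\in\Theta_R$. Suppose that each $\theta_i$ agrees with some $v_i\in V$ outside a common unknown set $H$ of size at most $3k$. Given $\xi>0$ and the values $\int hP$ to within $\xi$ for all the test polynomials, the algorithm outputs a combination $Q$ with*
$$\|P-Q\|_1\le C_1\xi.$$
*It has at most $k'$ components, weights in $[0,1]$, and parameters in $\Theta_{R'}$. Computing $Q$ takes time $O(n^t+\log\log(3+1/\xi))$.*

**Proof.** In this proof, sparse means $(2k,2R)$-sparse. Put $d_0=2k+tD(2k,2R)$ and $N=(6k+1)d_0+t$. Apply Proposition 7 to $V$, and let $y_i=y(v_i)$. Some block avoids $H$, so $\|y_i\|\le Y:=2N\sqrt k\,R$.

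**(1) Estimating moments.** For $|\alpha|\le d_0$ and sparse $\beta$, define
$$m(\alpha,\beta)=\sum_iw_iy_i^\alpha M_\beta(\theta_i).$$
At most $t$ blocks meet the support of $\beta$. From the others, form $6k+1$ disjoint groups of $d_0$ blocks, and build one test polynomial for $(\alpha,\beta)$ from each group. At most $3k$ groups meet $H$. By (2), the median $\hat m(\alpha,\beta)$ of the supplied values is within $\xi$ of $m(\alpha,\beta)$.

**(2) Finding exceptional coordinates.** For $j\notin S$, let $U_j$ consist of the two rows of $U$ belonging to coordinate $j$. Initialize
$$F=S\cup\{j\notin S:\ \|U_j\|>1/(4Y\sqrt k)\}.$$
This set has constant size, because $\sum_j\|U_j\|^2\le k$. If $j\notin F$ and $\|y\|_\infty\le Y$, then $\|U_jy\|\le1/4$. So $U_jy$ is the parameter of a $2$-bounded Gaussian.

For $|\alpha|<2k$ and sparse $\beta$, expand
$$y^\alpha\prod_{j\notin F}M_{\beta_j}(U_jy)=\sum_{|\gamma|\le d_0}\lambda_\gamma y^\gamma.$$
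Here $\sum_\gamma|\lambda_\gamma|\le C_0$ for a constant $C_0$. Let $\beta_F$ be $\beta$ with its entries outside $F$ set to zero, and define the linear form
$$\mathcal L^F_{\alpha\beta}(m)=\sum_\gamma\lambda_\gamma\,m(\gamma,\beta_F).$$
We have $\theta_{ij}=U_jy_i$ for $j\notin F\cup H$. Hence $m(\alpha,\beta)=\mathcal L^F_{\alpha\beta}(m)$ whenever the support of $\beta$ avoids $H\setminus F$. In that case
$$|\hat m(\alpha,\beta)-\mathcal L^F_{\alpha\beta}(\hat m)|\le(1+C_0)\xi.\tag{3}$$

While some pair violates (3), add the support of its $\beta$ to $F$. Each addition captures a new element of $H$, so there are at most $3k$ additions. Each search takes time $O(n^t)$. At the end, $F$ has constant size, and (3) holds for all $|\alpha|<2k$ and all sparse $\beta$.

**(3) Solving for the parameters.** For $k''=0,1,\dots,k$, consider the following unknowns for $i\le k''$:

- a weight $w_i'\in[0,1]$;
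- a vector $y_i'$ with $\|y_i'\|_\infty\le Y$;
- for each $j\in F$, the mean and variance of a $2R$-bounded Gaussian, with parameter $\theta'_{ij}$.

Set $\theta'_{ij}=U_jy_i'$ for $j\notin F$, and define $m'$ from these data in the same way as $m$. Impose the constraints
$$|m'(\gamma,\beta)-\hat m(\gamma,\beta)|\le\xi\qquad(|\gamma|\le d_0,\ \beta\text{ sparse and supported in }F).$$
This is a polynomial system of constant size on a box. For $k''=k'$, the true values $w_i,y_i,\theta_{i,F}$ solve it.

Take the least feasible $k''$, and find a point of the box within $\xi$ of a solution. The polynomials have bounded derivatives on the box, so this point satisfies the constraints with $C\xi$ in place of $\xi$. Output $Q=\sum_iw_i'G_{\theta_i'}$. Since $|F|$ and $Y$ are bounded, its parameters lie in $\Theta_{R'}$ for a constant $R'$.

**(4) Bounding the error.** Let $|\alpha|<2k$ and let $\beta$ be any sparse index. By construction, $m'(\alpha,\beta)=\mathcal L^F_{\alpha\beta}(m')$. By the constraints, this is within $C\xi$ of $\mathcal L^F_{\alpha\beta}(\hat m)$. Inequality (3) now gives
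$$|m'(\alpha,\beta)-m(\alpha,\beta)|\le C\xi.$$
Apply Theorem 6 to the $2k$-combination $P-Q$, with $F\cup H$ as the distinguished set. On this set all coordinates are $2R$-bounded. Outside it the parameters are $U_jy_i$ and $U_jy_i'$. The theorem yields $\|P-Q\|_1\le C_1\xi$. ∎

## 6 From coarse estimates to an accurate mixture

**Theorem 13.** *There are a constant $C_*\ge1$ and an algorithm as follows. Its input is $\eta\in(0,1/2)$, a list of at most $k^2$ Gaussians, and samples from a mixture $P$ of $k$ Gaussians. Suppose the components of $P$ can be divided into light and heavy ones so that*

1. *the light components have total weight at most $\eta$, and*
2. *each heavy component has weight at least $\eta$ and is within distance $2r_0$ of a listed Gaussian.*

*Then with probability $1-\delta$ the algorithm outputs a nonnegative combination $Q$ with $\|P-Q\|_1\le C_*\eta$. The number of components of $Q$ is at most the number of heavy components. The algorithm uses $\tilde O(n^2/\eta^4)$ samples and time $\tilde O(n^t/\eta^2+n^4/\eta^4)$.*

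**Proof.** Apply Proposition 9 to the list, with a function $\kappa$ specified in step (2). Assign each heavy component to a center within distance $r+2r_0$. By Proposition 2(a), there is $R=R(r)\ge2$ such that each heavy component has its parameter in $\Theta_{R/2}$, in the frame of its center. Until $\kappa$ is chosen, constants may depend on $r$ but not on $\kappa$.

**(1) Finding a subspace for each center.** Work in the frame of $Z_a$. Replace $\psi(x_j)$ by $\psi(x_j)\mathbf 1_{|x_j|\le b}$, and let $a_i$ be the mean of the resulting vector under the $i$th component of $P$. Let $c$ be a small constant. For a suitable $b=O(\sqrt{\log(n/\eta)})$, Gaussian tail bounds give $\|a_i-\theta_i\|\le c\eta$ for the components assigned to $Z_a$.

The visible entries of $\sum_{i\le k}w_ia_ia_i^{\mathsf T}$, summed over *all* components, are expectations under $P$ of functions bounded by $O(b^4)$. Estimate them to within a sufficiently small constant times $\eta^2/n$. This takes $\tilde O(n^2/\eta^4)$ samples and time $\tilde O(n^4/\eta^4)$. Proposition 11 gives a subspace $V_a$, together with an unknown set $H_a$ and unknown vectors $v_i\in V_a$.

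For each component assigned to $Z_a$, let $\tilde\theta_i$ equal $\theta_i$ on $H_a$ and $v_i$ elsewhere. Then
$$\|\tilde\theta_i-\theta_i\|\le2c\eta/\sqrt{w_i}\le2c.$$
For small $c$ this implies $\tilde\theta_i\in\Theta_R$. By Proposition 3 it also implies $w_i\|G_{\tilde\theta_i}-G_{\theta_i}\|_1\le\eta/k$. Let $P^a=\sum_iw_iG_{\tilde\theta_i}$, summed over the components assigned to $Z_a$. Then $P^a$ satisfies the hypotheses of Theorem 12 for $V_a$. In the original coordinates,
$$P=\sum_aP^a+E,\qquad\|E\|_1\le2\eta.$$

**(2) Measuring one cluster in the presence of the others.** Suppose we hold $k$-combinations $Q^a$ with weights in $[0,1]$ and parameters in $\Theta_{R'}$, each in its own frame. Put $\nu_a=P^a-Q^a$ and $Q=\sum_aQ^a$. Suppose we also know a number $\Delta\ge\sum_a\|\nu_a\|_1$.

Let $h$ be one of the test polynomials for $V_a$, and set $\tilde h=h\,\mathbf 1_{|h|\le T}\,\mathbf 1_{\Omega_a}$. We approximate $\int hP^a$ by
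$$\int hQ^a+\int\tilde h\,(P-Q).\tag{4}$$
The difference between (4) and $\int hP^a$ is exactly
$$-\int(h-\tilde h)\nu_a+\sum_{b\ne a}\int\tilde h\,\nu_b+\int\tilde hE.$$
In the frame of $Z_a$ we have
$$\|h-\tilde h\|_{L^q}\le T^{-1}\|h\|_{L^{2q}}^2+\kappa^{1/(2q)}\|h\|_{L^{2q}}.$$
For $b\ne a$ we have $|\tilde h|\le T\mathbf 1_{\Omega_b^c}$. Apply Proposition 8 to each $\nu_b$ in its own frame. The difference is then at most
$$C\big(T^{-1}+\kappa^{1/(2q)}+T\kappa^{1/q}\big)\Delta+2T\eta$$
in absolute value. Choose first $T$, and then $\kappa$, so that the coefficient of $\Delta$ is at most $1/(2k^2C_1)$. These choices depend only on $k$ and $r$, so they define the function $\kappa(r)$. Proposition 9 then bounds $r$, and hence every constant above, in terms of $k$.

The first integral in (4) is computed exactly, using the independence of the factors of $h$. The second is estimated to within $T\eta$ from $\tilde O(1/\eta^2)$ draws from $P$ and from each component of $Q$. After $O(n)$ work on a draw, each $\tilde h$ can be evaluated in constant time. So in time $\tilde O(n^t/\eta^2)$ we obtain all the values $\int hP^a$ to within
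$$\xi=\frac{\Delta}{2k^2C_1}+3T\eta.$$

**(3) Iterating.** Start with $Q^a=0$ and $\Delta=1$. In each round, obtain the estimates of step (2), and replace each $Q^a$ by the output of Theorem 12. There are at most $k^2$ centers, so we may replace $\Delta$ by
$$k^2C_1\xi=\Delta/2+3k^2C_1T\eta.$$
After $\lceil\log_2(1/\eta)\rceil$ rounds we have $\Delta=O(\eta)$, and so $\|P-Q\|_1\le\Delta+2\eta\le C_*\eta$. Each $Q^a$ has no more components than $P^a$. Hoeffding's inequality and a union bound make all the estimates and all the calls to Proposition 7 succeed, at a logarithmic cost. ∎

## 7 Putting it all together

### 7.1 Learning in total variation distance

**Theorem 14.** *Fix $k$ and let $t=\lfloor\log_{3/2}(2k)\rfloor$. There is an algorithm which, given $\epsilon,\delta\in(0,1/2)$ and samples from any mixture $P$ of $k$ axis-aligned Gaussians in $\mathbb R^n$, outputs with probability $1-\delta$ a mixture $Q$ of at most $k$ axis-aligned Gaussians such that*

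1. *$\|P-Q\|_1\le\epsilon$, and*
2. *if $Q$ has $k$ components, then all $k$ weights of $P$ are at least $c_0\epsilon$, for a constant $c_0\in(0,1)$.*

*It uses $\tilde O(n^2/\epsilon^4)$ samples and time $\tilde O(n^t/\epsilon^2+n^4/\epsilon^4)$.*

**Proof.** For $s=0,\dots,k$ let
$$\eta_s=\frac{\epsilon}{18C_*}(4C_*k)^{-s}.$$
The $k+1$ intervals $[\eta_s/k,\,4C_*\eta_s)$ are disjoint, so one of them contains no weight of $P$. Suppose for now that we know such an $s$, and write $\eta=\eta_s$. Call a component heavy if its weight is at least $4C_*\eta$. The others have total weight at most $\eta$.

Arrange the coordinates in a balanced binary tree. For each node $I\subseteq[n]$, working upward, we apply Theorem 13 to the marginal $P_I$. This produces a nonnegative $k$-combination within $C_*\eta$ of $P_I$, provided we supply a suitable list.

At a leaf, run the univariate learner with accuracy $\eta$ and list its components. Proposition 10 shows that this list is suitable. At a node with children $I_1,I_2$, list all products of a component found for $I_1$ with a component found for $I_2$. There are at most $k^2$ products. By Proposition 10, each of the two restrictions of a heavy component is within $r_0$ of a component found for the corresponding child. So the heavy component is within $2r_0$ of a listed product.

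Every node uses fresh samples and reaches the same accuracy $C_*\eta$, so errors do not accumulate up the tree. Normalize the combination at the root. This at most doubles its error, giving a mixture $Q_*$ with $\|P-Q_*\|_1\le\epsilon':=\epsilon/9$. Give each call failure probability a small constant times $\delta/n$. Summing the costs over the tree gives the stated bounds.

Since $s$ is unknown, run this procedure for every $s$. Discard any run that exceeds its resource bounds or does not return a mixture of at most $k$ Gaussians. Select among the remaining candidates by a Scheffé-type test [DL01], as follows.

For each candidate $Q$ and each set $E=\{Q'>Q''\}$ defined by two candidates, estimate $Q(E)-P(E)$ to within $\epsilon'$. Accept $Q$ if all its estimates are at most $2\epsilon'$ in absolute value. Then $Q_*$ is accepted. For any accepted $Q$, taking $E=\{Q>Q_*\}$ gives
$$\|Q-Q_*\|_1=2\big(Q(E)-Q_*(E)\big)\le2(3\epsilon'+\epsilon'),$$
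and hence $\|P-Q\|_1\le9\epsilon'=\epsilon$.

Output an accepted candidate with the fewest components. If it has $k$ components, then so does $Q_*$. In that case all $k$ components of $P$ are heavy, which proves (2). ∎

### 7.2 Learning in KL divergence

The following conversion is proved in Appendix D.

**Proposition 15.** *Fix $u\in(0,1]$. Let $P,Q$ be densities with $\|P-Q\|_1\le\zeta\le1/2$ and $\int P^{1+u}Q^{-u}\le e^b$, where $b\ge0$. Then $\mathrm{KL}(P\|Q)\le C\zeta\,(b+\ln(1/\zeta))$.*

**Theorem 16.** *Fix $k$, and let $P$ be a mixture of $k$ axis-aligned Gaussians that obeys given bounds $\mu_{\max},\sigma_{\min},\sigma_{\max}$ as in Section 1. Put $\ell=\ln(3L)$. There is an algorithm that outputs, with probability $1-\delta$, a mixture $Q$ of at most $k$ axis-aligned Gaussians with $\mathrm{KL}(P\|Q)\le\epsilon$. Its running time is*
$$\tilde O\big(n^{t+2}\ell^2/\epsilon^2+n^8\ell^4/\epsilon^4\big),$$
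*where $\tilde O$ also hides powers of $\log\ell$.*

**Proof.** Run the algorithm of Theorem 14 with accuracy $\zeta\le1/6$, obtaining $Q_0$.

Suppose first that $Q_0$ has fewer than $k$ components. Let $Z=\mathcal N(0,s^2I)$, where $s^2=\mu_{\max}^2+\sigma_{\max}^2$, and output $Q=(1-\zeta)Q_0+\zeta Z$. Each coordinate of each target component satisfies
$$\sup_x\frac{\mathcal N(\mu,\sigma^2)(x)}{\mathcal N(0,s^2)(x)}=\frac s\sigma\exp\Big(\frac{\mu^2}{2(s^2-\sigma^2)}\Big)\le3L.$$
Hence $P/Q\le(3L)^n/\zeta$. Also $\|P-Q\|_1\le3\zeta$. Proposition 15 applies with $u=1$ and $b=n\ell+\ln(1/\zeta)$.

Suppose instead that $Q_0$ has $k$ components. Then every weight of $P$ is at least $c_0\zeta$. Run the algorithm again with accuracy $c_0\zeta/4$, and output the result $Q$. By Proposition 10, each $P_i$ is within distance $r_0$ of a component $Q_i$ of $Q$ whose weight is at least $c_0\zeta/(2k)$. Propositions 2(a) and 3, in the frame of $Q_i$, give $\int P_i^{1+u}Q_i^{-u}\le C$ for a constant $u\in(0,1]$. By convexity,
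$$\int P^{1+u}Q^{-u}\le\sum_iw_i\int P_i^{1+u}Q^{-u}\le C/\zeta.$$

In both cases $\mathrm{KL}(P\|Q)\le C\zeta(n\ell+\ln(1/\zeta))$. Take $\zeta=c\epsilon/(n\ell\ln(2n\ell/\epsilon))$ for a small constant $c$. ∎

We do not require the means and variances of the hypothesis to obey the same numerical bounds as those of the target.

## 8 The logarithmic exponent is necessary for statistical queries

A statistical query of tolerance $\tau$ specifies a function $g:\mathbb R^n\to[-1,1]$ and receives $\int gP$ to within $\tau$. Our construction combines Gauss–Hermite quadrature, used for such lower bounds in [DKS17], with the orthogonality argument for parities [BFJ+94].

**Theorem 17.** *Fix $s\ge1$ and $k\ge s^22^{s+1}$, and let $n$ be large. Consider mixtures of $k$ axis-aligned Gaussians with means in $[-1,1]$ and variances in $[1/2,1]$. Suppose an algorithm learns every such mixture to $L_1$ error $1/n$, with probability $2/3$, using $q\ge1$ queries of tolerance $\tau$. Then $q/\tau^2\ge\binom ns/8$.*

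**Proof.** We may assume $\tau\ge n^{-s}$, since otherwise the conclusion is immediate. Put $m=2s^2$ and $\gamma=n^{-1/(2s)}$.

Let $a_l,p_l$ be the nodes and weights of the $m$-point Gauss–Hermite rule. The rule is symmetric, has positive weights, and integrates polynomials of degree less than $2m$ exactly against $\phi$. Choose a pair of nonzero nodes $\pm a$, each of weight $p$. Writing $G^a=\mathcal N(\gamma a,1-\gamma^2)$, set
$$\Gamma=\sum_lp_lG^{a_l},\qquad B=p(G^a+G^{-a}),\qquad J=p(G^a-G^{-a}).$$
Let $h_r$ be the orthonormal Hermite polynomials. Mehler's formula gives $G^a/\phi=\sum_r\gamma^rh_r(a)h_r$, and $h_r(a)$ is bounded in $r$ for fixed $a$. For large $n$, therefore,
$$\|\Gamma-\phi\|_1\le C\gamma^{2m}=Cn^{-2s},\qquad\int J=0,\qquad c\gamma\le\|J\|_1\le\|J\|_2\le1.$$

On $\mathbb R^s$ define
$$A=B^{\otimes s}+J^{\otimes s}+\sum_{l=1}^sB^{\otimes(l-1)}\otimes(\Gamma-B)\otimes\phi^{\otimes(s-l)}.$$
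The first two terms together are a nonnegative combination of $2^{s-1}$ Gaussians. The sum is a nonnegative combination of $(m-2)(2^s-1)$ more. If $\Gamma$ is replaced by $\phi$, the total mass is unchanged and the expression telescopes to $\phi^{\otimes s}+J^{\otimes s}$. So $A$ is a mixture of at most $k$ Gaussians, and it is within $Cn^{-2s}$ of $\phi^{\otimes s}+J^{\otimes s}$.

For each $s$-set $S\subseteq[n]$, let $P_S$ be $A$ on $S$ times the standard Gaussian elsewhere. For large $n$ it obeys the stated bounds. With $f_S=\prod_{j\in S}(J/\phi)(x_j)$, we have
$$\|P_S-(1+f_S)\phi\|_1\le Cn^{-2s}.$$
For $S\ne S'$, comparing the marginals on $S$ gives
$$\|P_S-P_{S'}\|_1\ge(c\gamma)^s-2Cn^{-2s}>2/n.$$

The functions $f_S$ are orthogonal in $L^2(\phi)$ and have norm at most $1$. By Bessel's inequality, a query $g$ has $|\int gf_S\phi|>\tau/2$ for at most $4/\tau^2$ sets $S$. For every other $S$, the value $\int g\phi$ is a valid answer.

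Let the oracle give this answer whenever it is valid, and fix the algorithm's random bits. All but $4q/\tau^2$ sets $S$ lead to the same hypothesis, which is correct for at most one of them. Averaging over the random bits gives $4q/\tau^2+1\ge\frac23\binom ns$, and the theorem follows. ∎

One may take $s=\log_2k-O(\log\log k)$. By Pinsker's inequality, the bound also holds for KL error $1/(2n^2)$. So no statistical query algorithm has complexity $f(k)(nL/\epsilon)^{o(\log k)}$.

Conversely, outside the univariate subroutine our algorithm uses $P$ only through expectations of bounded functions. That subroutine tolerates error in its input distribution. It can therefore be run on draws from a histogram of the marginal, obtained with $\mathrm{poly}(L/\epsilon)$ queries of inverse polynomial tolerance. The statistical query complexity of the problem of [FOS06] is thus $(nL/\epsilon)^{\Theta(\log k)}$, in the sense that the best possible exponent is $\Theta(\log k)$.

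Two questions remain open. One is the constant in the exponent of $n$, which lies between $\log_2k$ and $\log_{3/2}k$ to leading order. The other is whether the factor depending only on $k$ can be made singly exponential.

## Appendix A. Auxiliary facts about Gaussians

**Proof of Proposition 2.** (a) On the closed hyperbolic ball of radius $r$ about $(0,1)$, the map $(\mu_j,\sigma_j)\mapsto\theta_j$ is Lipschitz and vanishes at the center. Also $\sigma_j\ge e^{-r}$ there. So $\|\theta_j\|\le Cd_j$, and we sum the squares.

(b) In one coordinate, put $a=(\sigma^2+\sigma'^2)/(2\sigma\sigma')\ge1$ and $b=(\mu-\mu')^2/(\sigma^2+\sigma'^2)$. A Gaussian integral gives
$$\Big(\int\sqrt{G_jG_j'}\Big)^{-4}=a^2e^b\ge a(1+b)=\cosh d_j\ge1+d_j^2/2.$$
Now multiply over $j$. ∎

**Proof of Proposition 3.** It suffices to treat $p=1+1/(4R)$. Put $u=2(p-1)$.

Consider $\int G_{\theta_j}^{1+u}\phi^{-u}$ as a function on the one-coordinate set $\Theta_R$, which is compact and convex. It is smooth, because $\sigma_j^2\le1+R<1+1/u$. At $\theta_j=0$ it equals $1$ and has zero gradient. So it is at most $1+C\|\theta_j\|^2$. Multiplying over $j$ gives
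$$\mathbf E_{G_\theta}(G_\theta/\phi)^u\le e^{CR^2}.\tag{5}$$

Write $\nabla^sG_\theta[e_1,\dots,e_s]=G_\theta\,\Pi$, and assume the $e_l$ are unit vectors. Then $\Pi$ is a sum, over partitions of $[s]$, of products of terms $\nabla^{|I|}\ln G_\theta[(e_l)_{l\in I}]$. Each such term has the form $\sum_j\pi_j(x_j)$, where $\pi_j$ is a quadratic with coefficients $O(\prod_{l\in I}\|e_{lj}\|)$.

If $|I|\ge2$, then $\sum_j\prod_{l\in I}\|e_{lj}\|\le1$, so the term has bounded $L^2(G_\theta)$ norm. If $|I|=1$, the summands are independent and have mean zero under $G_\theta$, with the same conclusion. By hypercontractivity, $\mathbf E_{G_\theta}|\Pi|^{2p}\le C$. Finally,
$$\|G_\theta\Pi\|_p^p=\mathbf E_{G_\theta}\big[(G_\theta/\phi)^{p-1}|\Pi|^p\big],$$
which is bounded by Cauchy–Schwarz and (5). ∎

## Appendix B. Proof of Proposition 4

We use the classical factorization of a differential operator by Wronskians. Wronskians were applied to exponential sums in a similar way in [VPT75].

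We may assume that the $K$ Gaussians are distinct. The Fourier transform of $\nu$ is the entire function
$$f(z)=\sum_lc_le^{q_l(z)},\qquad q_l(z)=\mathrm i\mu_lz-\sigma_l^2z^2/2.$$
Put $m=\max_{|z|\le1}|f(z)|$. We first show that $|\nu(x)|\le Cme^{-cx^2}$, and then bound $m$ by moments.

**A differential system.** Distinct Gaussians are linearly independent. So the Wronskian of $e^{q_1},\dots,e^{q_l}$ is $W_l=\omega_le^{q_1+\dots+q_l}$, where $\omega_l$ is a nonzero polynomial of degree at most $l(l-1)/2$. Let $W_0=\omega_0=1$. The logarithmic derivative of $W_l/W_{l-1}$ is
$$u_l=q_l'+\omega_l'/\omega_l-\omega_{l-1}'/\omega_{l-1}.$$
Define $f_0=f$ and $f_l=f_{l-1}'-u_lf_{l-1}$. By induction, $f_l=W(e^{q_1},\dots,e^{q_l},f)/W_l$. Indeed, each side applies to $f$ a monic operator of order $l$ that annihilates $e^{q_1},\dots,e^{q_l}$, and such an operator is unique. In particular $f_K=0$.

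The polynomials $\omega_l$ have at most $K^3$ roots in total. Call a horizontal or vertical line *good* if it stays at distance at least $\rho=1/(8K^3)$ from all of them. Every interval of length $1/2$ contains the position of a good line of each kind.

A logarithmic derivative $\omega'/\omega$ is the sum of $1/(z-\zeta)$ over the roots $\zeta$ of $\omega$. Hence $|u_l-q_l'|\le C$ within distance $\rho/2$ of a good line. On good lines, the vector $\mathbf f=(f_0,\dots,f_{K-1})$ therefore satisfies
$$\mathbf f'=\big(\mathrm{diag}(q_1',\dots,q_K')+E(z)\big)\mathbf f,\qquad\|E(z)\|\le C.$$

**Decay.** Choose $z_0=a_0+\mathrm ib_0$ on a good line of each kind, with $|a_0|,|b_0|\le1/4$. Cauchy's estimates on the disc of radius $\rho/2$ about $z_0$ give $\|\mathbf f(z_0)\|\le Cm$. Along the vertical line, $|q_l'|\le C(1+|b|)$, so Grönwall's inequality gives
$$\|\mathbf f(a_0+\mathrm ib)\|\le Cme^{Cb^2}.$$
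Now move away from $a_0$ along a good horizontal line, in either direction. We have $\operatorname{Re}q_l'(a+\mathrm ib)=-\sigma_l^2a$. So the outward derivative of $\|\mathbf f\|^2$ is at most $2(C-|a|/R)\|\mathbf f\|^2$. Thus on every good horizontal line,
$$|f(a+\mathrm ib)|\le Cm\exp\big(C'b^2-a^2/(4R)\big).$$
Shift the contour in the Fourier inversion formula to such a line. This gives $|\nu(x)|\le Cm\exp(C'b^2+bx)$. Choosing a good $b$ within $1/2$ of $-x/(2C')$ yields
$$|\nu(x)|\le Cme^{-cx^2}.\tag{6}$$

**Bounding $m$.** By (6), for $|z|\le2$ we have $|f(z)|\le\int e^{2|x|}|\nu|\le C''m$. So the $r$th Taylor coefficient of $f$ is at most $C''m2^{-r}$ in absolute value. Choose $D$ with $2^D\ge2C''$. On the unit disc, the terms of degree greater than $D$ contribute at most $m/2$. Therefore
$$m\le2\sum_{r\le D}\frac1{r!}\Big|\int x^r\nu\Big|.$$
Together with (6), this proves the proposition. ∎

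## Appendix C. The two linear-algebraic procedures

**Proof of Proposition 7.** Fix a basis of $V$. Let $X_j$ be the positive semidefinite matrix of the form $v\mapsto\|v_j\|^2$. Put
$$X(B)=\sum_{j\in B}X_j,\qquad\tau_j(B)=\operatorname{tr}\big(X(B\cup\{j\})^+X_j\big),$$
where $^+$ denotes the pseudoinverse. Then $\sum_{j\in B}\tau_j(B)=\operatorname{rank}X(B)\le g$. Also $X_j\preceq\tau_j(B)\,(X(B)+X_j)$.

Assign each coordinate independently to a uniformly random block. The value $\tau_j(B_l)$ is independent of the event $j\in B_l$, so $\mathbf E\sum_j\tau_j(B_l)\le gN$. With probability at least $1/2$, therefore,
$$\sum_l\sum_j\tau_j(B_l)\le2gN^2.$$
This can be checked in time $O(n)$.

Let $S$ consist of those $j$ with $\tau_j(B_l)>1/2$ for some $l$. Then $|S|\le4gN^2$. For $j\notin S$ we have $X_j\preceq2\tau_j(B_l)X(B_l)$. Summing over $j\notin S$ gives
$$\|v_{S^c}\|^2\le4gN^2\|v_{B_l}\|^2\qquad(v\in V).$$
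Let the columns of $U$ be an orthonormal basis of $\{v_{S^c}:v\in V\}$. By the last inequality, the map $v_{B_l}\mapsto y(v)$ is well defined and has norm at most $2N\sqrt g$. Extend it by zero on the orthogonal complement to obtain $A_l$. ∎

**Proof of Proposition 11.** We perform Gaussian elimination with complete pivoting, restricted to visible entries. At each stage there is a true residual matrix $X$, initially $W$. We hold estimates $\hat X$ of its visible entries with error at most $\xi'$, initially $\xi$.

If all estimates are at most $2\xi'$ in absolute value, stop. Otherwise let $\hat X_{uv}$ be the largest in absolute value. Subtract $X_{\cdot v}X_{u\cdot}/X_{uv}$ from $X$, and delete the two coordinates containing $u$ and $v$. Do the same with the estimates. This is possible because the surviving entries of the pivot row and column are visible. The rank of $X$ drops by at least one.

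Each subtracted entry has the form $ab/p$. On the segment between the true and estimated triples, $|p|\ge|\hat X_{uv}|/2$ and $|a|,|b|\le\frac32|\hat X_{uv}|$. The three partial derivatives are thus at most $3$, $3$ and $9$ in absolute value. So the estimated rank-one matrix has error at most $15\xi'$ in *every* surviving entry, visible or not. Continue with $16\xi'$ in place of $\xi'$.

The process stops after at most $k$ steps. The visible entries of the final residual are then at most $\xi''=3\cdot16^k\xi$ in absolute value. At most $k$ of its $2\times2$ diagonal blocks contain an entry exceeding $k\xi''$ in absolute value. Otherwise $k+1$ such entries would form the diagonal of a strictly diagonally dominant submatrix, contradicting the rank bound.

Let $H$ consist of the coordinates of these blocks and the deleted coordinates, so that $|H|\le3k$. Let $V$ be the span of the estimated pivot columns, padded with zeros. On $H^c$, the matrix $W$ is the sum of the estimated rank-one matrices and a matrix $E$ with entries $O(\xi)$.

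Let $\Pi$ project onto the orthogonal complement of $\{v_{H^c}:v\in V\}$. Then
$$\sum_iw_i(\Pi a_{i,H^c})(\Pi a_{i,H^c})^{\mathsf T}=\Pi E\Pi.$$
The right side has norm $O(n\xi)$, and each term on the left is positive semidefinite. Hence $w_i\|\Pi a_{i,H^c}\|^2\le Cn\xi$, as required. ∎

## Appendix D. Proof of Proposition 15

Let $z=\ln(P/Q)$ and $\lambda=(2/u)(b+\ln(1/\zeta))$. The region $z<0$ contributes negatively to $\int Pz$.

Where $0\le z\le\lambda$, we have $z\le(1+\lambda)(1-e^{-z})$. This region contributes at most $(1+\lambda)\int|P-Q|\le(1+\lambda)\zeta$.

Where $z>\lambda$, we have $z\le(2/u)e^{uz/2}\le(2/u)e^{uz-u\lambda/2}$. This region contributes at most $(2/u)e^{b-u\lambda/2}=2\zeta/u$. ∎
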